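\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\s}{^\star}
\newcommand{\muL}{\mu^{\rm QS}_L}
\newcommand{\muR}{\mu^{\rm QS}_R}
\newcommand{\vb}{\vspace{3mm}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Equal quasi-stationary workloads]{When are the two quasi-stationary workloads\\ of a L\'evy-driven storage system equal in law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

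\begin{document}

\begin{abstract}
A stationary L\'evy-driven storage system is conditioned to stay busy during $[0,t]$. As $t\to\infty$, the workloads at times $0$ and $t$ have limit laws, which are known to be equal for Brownian input. We ask for which other inputs they are equal. We assume that the input is non-lattice, is not compound Poisson, and has a Laplace exponent with an interior minimum. Equality is shown to single out Brownian motion among the inputs that have a Gaussian component, or one-sided jumps, or bounded variation and a non-zero drift. In general it ties the small jumps of the input to the limiting probability $\rho$ that the long busy period ends by creeping: if $\rho=1$ the input is Brownian, and if $0<\rho<1$ it is a pure-jump process with Blumenthal--Getoor index $1+\rho$. We then prove that non-Brownian inputs with equal limit laws exist, for every $\rho\in[0,1)$. They are obtained from a delay differential equation for the spectral density of the stationary workload.
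\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a L\'evy process with negative mean and Laplace exponent $\psi(z):=\log\EE e^{zX(1)}$. Let $Q$ be the workload of the storage system fed by $X$, that is, $X$ reflected at zero. We write $\pi$ for the stationary workload distribution, $\PP_x$ for the law under which $Q(0)=X(0)=x$, and $\PP_\pi:=\int\PP_x\,\pi(\dd x)$. With $T:=\inf\{t\ge0:Q(t)=0\}$, Mandjes, Palmowski and Rolski \cite{MPR} introduced the weak limit
\[
\mu(\dd x,\dd y):=\lim_{t\to\infty}\PP_\pi(Q(0)\in\dd x,\,Q(t)\in\dd y\mid T>t).
\]
Its marginals $\muL$ and $\muR$ describe the workload at the left and right ends of a long interval in which the system never empties.

In \cite{MPR} these laws are computed for spectrally one-sided input. For the M/M/1 queue they differ, while for Brownian input they are the same Erlang(2) law. The latter is to be expected, because stationary reflected Brownian motion is reversible. Let us call $X$ \emph{balanced} if
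\[
\muL=\muR .
\]
This paper addresses the question whether Brownian motion is the only balanced input. Put differently: if the input has jumps, do the two ends of a long busy interval always reveal the direction of time?

\vb

Earlier work has concentrated on finding the limit laws. For a fixed initial state this was done by E.K.\ Kyprianou \cite{EK} for queues with Poisson arrivals, by Iglehart \cite{Ig} for random walks, by Mart\'inez and San Mart\'in \cite{MSM} for Brownian motion, and by A.E.\ Kyprianou and Palmowski \cite{KP} for light-tailed L\'evy processes. The corresponding asymptotics of $T$ are given by Denisov and Shneer \cite{DS}. For the stationary system, Palmowski and Vlasiou \cite{PV} found the $1/t$ correction to $\mu$ in the one-sided case, and Ivanovs and Mandjes \cite{IM} expressed transient quantities for two-sided input through ladder exponents. We know of no earlier study of the equation $\muL=\muR$.

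\vb

We prove two main results, both under assumptions [A1--A2] below: $\psi$ has an interior minimum, and $X$ is neither lattice nor compound Poisson. They involve
\[
\rho:=\lim_{t\to\infty}\PP_\pi(X(T)=0\mid T>t),
\]
the probability that a long busy period ends by creeping rather than by a jump across zero.

The first result (Thm.~\ref{t.rigid}) says that for a balanced input $\pi[0,x]$ varies regularly at zero with index $\rho$. If $\rho=1$, then $X$ is Brownian. If $0<\rho<1$, then $X$ has no Gaussian component and
\[
\mbox{Blumenthal--Getoor index of $X$}\;=\;1+\rho .
\]
If $\rho=0$, then $X$ creeps in neither direction. As a consequence, the answer to our question is positive for all inputs with a Gaussian component, with one-sided jumps, or with bounded variation and a non-zero drift (Cor.~\ref{c.rigid}).

The second result (Thm.~\ref{t.exist} and Cor.~\ref{c.exist}) says that in general the answer is negative. Every $\rho\in[0,1)$ is attained by a balanced input, and every $\rho\in(0,1)$ by an infinite-dimensional family of them. These inputs have completely monotone jump densities, and their Laplace exponent is infinite immediately to the right of its positive root. For completely monotone jumps we show that the last feature cannot be avoided.

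\vb

Section \ref{s.prel} collects the facts that we use on ladder processes and Stieltjes functions. In Section \ref{s.bal} we turn $\muL=\muR$ into an equation between renewal functions. Section \ref{s.main} contains the two main results, and Section \ref{s.ex} gives examples.

\section{Preliminaries}\label{s.prel}

\subsection{L\'evy processes}
The following assumptions are in force unless we say otherwise.

\smallskip
\noindent{\bf [A1]}\; There is $\theta>0$ such that $\psi$ is finite in a neighborhood of $\theta$ and $\psi'(\theta)=0$.

\noindent{\bf [A2]}\; $X$ is not a compound Poisson process, and $|\EE e^{\ii\xi X(1)}|<1$ for all real $\xi\ne0$.

\smallskip
Here `compound Poisson' means piecewise constant, so that compound Poisson input with a non-zero drift is allowed. We put $\lambda:=-\psi(\theta)>0$ and denote the jump measure by $\Pi$. We write $\tilde f$ for the Laplace transform of $f$, $\overline X$ and $\underline X$ for the running extrema, and $e_q$ for an independent exponential time with rate $q$. Facts quoted without a reference can be found in \cite[Ch.~III and VI]{Be} or \cite[Ch.~5--7]{Ky}.

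\vb

{\it Exponential change of measure.} Let $\PP\s$ have density $e^{\theta(X(t)-X(0))+\lambda t}$ with respect to $\PP$ up to time $t$. Under $\PP\s$ the process has jump measure $\Pi\s(\dd x)=e^{\theta x}\Pi(\dd x)$ and exponent
\[
\psi\s(z)=\psi(\theta+z)+\lambda,\qquad\mbox{so that}\quad \psi\s(-\theta)=\lambda .
\]
It has mean zero and finite variance.

\vb

{\it Ladder heights.} Let $\kappa$ and $\hat\kappa$ be the exponents of the ascending and descending bivariate ladder processes \emph{under $\PP\s$}, normalized so that
\begin{equation}\label{WH}
q-\psi\s(\ii\xi)=\kappa(q,-\ii\xi)\,\hat\kappa(q,\ii\xi),\qquad q\ge0,\ \xi\in\mathbb R .
\end{equation}
The ladder height processes $H$ and $\hat H$ have exponents $\kappa(0,\cdot)$ and $\hat\kappa(0,\cdot)$. They are not killed and have finite means. Their drifts are denoted by $d,\hat d$ and their jump measures by $\Pi_H,\Pi_{\hat H}$.

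Let $V_q$ and $\hat V_q$ be the measures on $[0,\infty)$ with Laplace transforms $1/\kappa(q,\cdot)$ and $1/\hat\kappa(q,\cdot)$, and write $V_q(x):=V_q[0,x]$. We abbreviate
\[
V:=V_0,\qquad \hat V:=\hat V_0,\qquad U:=V_\lambda .
\]
The measures $V_q$ increase to $V$ as $q\downarrow0$. Under $\PP\s$, the variables $\overline X(e_q)$ and $\overline X(e_q)-X(e_q)$ are independent, with laws $\kappa(q,0)V_q$ and $\hat\kappa(q,0)\hat V_q$. This is the only way of writing the law of $X(e_q)$ as that of a difference of independent, non-negative, driftless infinitely divisible variables \cite[Thm.~45.2]{Sa}. The ascending ladder height exponent under $\PP$ is $\kappa(\lambda,\theta+\cdot)$, and hence
\begin{equation}\label{pi}
\pi(\dd x)=\kappa(\lambda,\theta)\,e^{-\theta x}\,U(\dd x).
\end{equation}
By [A2] the origin is regular for at least one open half-line, so $V(0)\hat V(0)=0$. We also have the following relations and their duals:
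\begin{equation}\label{small}
V(x)\asymp\frac1{\kappa(0,1/x)},\qquad \lim_{x\downarrow0}\frac{x}{V(x)}=d,\qquad \lim_{z\to\infty}\frac{\kappa(q,z)}{\kappa(0,z)}=1 .
\end{equation}
Vigon's identities \cite{Vi1} read
\begin{equation}\label{vigon}
\Pi_H(x,\infty)=\int\Pi\s(x+y,\infty)\,\hat V(\dd y),\qquad
\Pi_{\hat H}(x,\infty)=\int\Pi\s(-\infty,-x-y)\,V(\dd y).
\end{equation}

\vb

{\it Creeping.} The process creeps upwards if and only if $d>0$. This is the case if it has a Gaussian component, or no positive jumps, or bounded variation and a positive drift. The dual statements hold for $\hat d$. If $\hat d>0$, then $\hat V_q$ has a bounded continuous density $\hat v_q$ with $\hat v_q(0+)=1/\hat d$, and
\begin{equation}\label{creep}
\EE\s_y[e^{-qT};X(T)=0]=\hat d\,\hat v_q(y),\qquad y>0 .
\end{equation}
If $\hat d=0$, the left-hand side vanishes.

\vb

{\it Fixed initial workload.} By \cite{KP} (for the first relation see also \cite{DS}), there is $C_0>0$ such that, for every $x>0$ and as $t\to\infty$,
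\begin{equation}\label{yaglom}
\begin{gathered}
\PP_x(T>t)\sim C_0\,e^{\theta x}\hat V(x)\,t^{-3/2}e^{-\lambda t},\\
\PP_x(Q(t)\in\dd y\mid T>t)\Longrightarrow\theta\kappa(0,\theta)\,e^{-\theta y}V(y)\,\dd y .
\end{gathered}
\end{equation}

\subsection{Stieltjes functions}
A \emph{Stieltjes function} has the form $f(z)=b+\int_{[0,\infty)}(s+z)^{-1}m(\dd s)$, with $b\ge0$ and a measure $m\ge0$. The functions $zf(z)$ are the \emph{complete Bernstein functions}; apart from zero, they are also the reciprocals of the non-zero Stieltjes functions. A L\'evy process has \emph{completely monotone jumps} if its jump measure has a density which is a completely monotone function of $|x|$ on each half-line. We use three facts.

\begin{itemize}
\item[(S1)] A function that is analytic on $\mathbb C\setminus(-\infty,0]$ and non-negative on $(0,\infty)$ is a Stieltjes function if and only if $\Im f\le0$ in the upper half-plane. On any open interval on which the boundary values $f(-s+\ii0)$ are taken continuously, $m$ has density $-\pi^{-1}\Im f(-s+\ii0)$. See \cite[Ch.~6--7]{SSV}.
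\item[(S2)] If $X$ has completely monotone jumps, then its all-time supremum has a completely monotone density on $(0,\infty)$. Conversely, any two non-zero complete Bernstein functions vanishing at $0$ are the ladder height exponents of a L\'evy process with completely monotone jumps. See Rogers \cite{Ro} and Kwa\'snicki \cite{Kw}; the existence of the process is also a case of Vigon's theorem on philanthropists \cite{Vi2}.
\item[(S3)] The Laplace transform of a non-negative measure is singular at the finite endpoints of its real interval of convergence. A law whose characteristic function is analytic at $0$ has a finite moment generating function near $0$. See \cite[Ch.~7]{Lu}.
\end{itemize}

\section{Balance equation}\label{s.bal}

We first need $\mu$ for two-sided input, with its normalizing constants. Formula \eqref{mu} is a routine consequence of \eqref{yaglom}, and for one-sided input it is due to \cite{MPR}. What matters for us is that the ratio of the two constants,
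\[
c:=\theta\kappa(0,\theta)/\lambda ,
\]
also determines the creeping probability.

\begin{proposition}\label{p.mu}
The limits $\mu$ and $\rho$ exist. We have $\mu=\muL\otimes\muR$, where
\begin{equation}\label{mu}
\muL(\dd x)=\lambda\,\hat V(x)\,U(\dd x),\qquad \muR(\dd y)=\lambda c\,e^{-\theta y}V(y)\,\dd y,
\end{equation}
and $\rho=c\,\hat d$.
\end{proposition}

The next lemma is a variant of the identity in law between $T$ and the time of the all-time supremum, for which see \cite[Eqn.~(10)]{IM}.

\begin{lemma}\label{l.norm}
We have $\lambda\int\hat V(x)\,V_\lambda(\dd x)=\lambda\int V(x)\,\hat V_\lambda(\dd x)=1$.
\end{lemma}

\begin{proof}
Let $\tau(t)$ be the almost surely unique time of the supremum of $X$ on $[0,t]$. Up to a null set, $\tau(s+t)>s$ if and only if
\[
\sup_{r\le t}\,(X(s+r)-X(s))\ge\overline X(s)-X(s),
\]
and the two sides are independent. For $0<q<\lambda$ we have $\EE\s e^{(\lambda-q)\tau(e_\lambda)}=\kappa(\lambda,0)/\kappa(q,0)$. Therefore
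\begin{align*}
\hat\kappa(q,0)\kappa(\lambda,0)\int\hat V_q(x)\,V_\lambda(\dd x)&=\PP\s(\tau(e_q+e_\lambda)>e_q)\\
&=q\lambda\int_0^\infty e^{-\lambda r}\,\EE\s\!\int_0^{\tau(r)}e^{(\lambda-q)s}\,\dd s\,\dd r
=\frac{q}{\lambda-q}\left(\frac{\kappa(\lambda,0)}{\kappa(q,0)}-1\right).
\end{align*}
Since $\kappa(q,0)\hat\kappa(q,0)=q$, this says that $(\lambda-q)\int\hat V_q\,\dd V_\lambda=1-\kappa(q,0)/\kappa(\lambda,0)$. Let $q\downarrow0$ and use $\kappa(0,0)=0$. The second identity follows by applying the same argument to $-X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.mu}]
The function $\phi(x):=\sup_{t\ge1}t^{3/2}e^{\lambda t}\PP_x(T>t)$ is non-decreasing, and it is finite by \eqref{yaglom}. We show that it is $\pi$-integrable. Fix $\varepsilon>0$. By the central limit theorem we can choose $L$ with
\[
\PP\s\big(L\le X(L^2)\le(1+\varepsilon)L\big)>e^{-\varepsilon L}.
\]
For all large $x$ this inequality remains true if we also require $\underline X(L^2)>-x$. The Markov property and the change of measure then give
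\[
\PP_x(T>t+L^2)\ge e^{-\lambda L^2-(\theta+\theta\varepsilon+\varepsilon)L}\,\PP_{x+L}(T>t).
\]
Hence $\phi(x+L)\le e^{(\theta+\theta\varepsilon+\varepsilon)L}\phi(x)$ for large $x$. It follows that $\phi(x)=O(e^{\gamma x})$ for every $\gamma>\theta$. On the other hand, by [A1] there is $\gamma'>\theta$ with $\psi(\gamma')<0$, and then $\pi(x,\infty)\le e^{-\gamma'x}$ by Lundberg's inequality. So $\phi$ is $\pi$-integrable.

We may thus integrate \eqref{yaglom} with respect to $\pi$. The point $x=0$ does not contribute, since $T=0$ there and $U(0)\hat V(0)=0$. Using \eqref{pi} and Lemma \ref{l.norm}, we obtain the product form and \eqref{mu}.

If $\hat d=0$, then $\rho=0$. Otherwise \eqref{creep} gives $\PP_y(X(T)=0)=e^{\theta y}\hat d\,\hat v_\lambda(y)$, which is bounded and continuous in $y>0$. By the Markov property at time $t$ and Lemma \ref{l.norm},
\[
\rho=\int\PP_y(X(T)=0)\,\muR(\dd y)=\lambda c\,\hat d\int V(y)\,\hat V_\lambda(\dd y)=c\,\hat d .\qedhere
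\]
\end{proof}

By \eqref{mu}, $X$ is balanced if and only if $U$ has a density $u$ on $(0,\infty)$ that satisfies the \emph{balance equation}
\begin{equation}\label{balance}
u(x)\,\hat V(x)=c\,e^{-\theta x}\,V(x),\qquad x>0 .
\end{equation}
Its behavior for large $x$ gives a first necessary condition.

\begin{lemma}\label{l.root}
If $X$ is balanced, then $e^{\theta x}u(x)$ has a finite positive limit as $x\to\infty$, and $\psi\s(\theta)=\psi\s(-\theta)$. Equivalently, $\psi(2\theta)=0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{balance} and the elementary renewal theorem. It implies, for $z>0$, that $\EE\s e^{z\overline X(e_\lambda)}$ is finite exactly when $z<\theta$. By the Wiener--Hopf factorization the same is true of $\EE\s e^{zX(e_\lambda)}$, which is finite exactly when $\psi\s(z)<\lambda$. Thus $\psi\s<\lambda$ on $(0,\theta)$ and $\psi\s(\theta)\ge\lambda$. Fatou's lemma gives $\psi\s(\theta)=\lambda$.
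\end{proof}

\section{Balanced inputs}\label{s.main}

\subsection{Rigidity}

\begin{theorem}\label{t.rigid}
Let $X$ satisfy {\rm[A1--A2]} and be balanced. Then $x\mapsto\pi[0,x]$ is regularly varying at $0$ with index $\rho$, and exactly one of the following holds.
\begin{itemize}
\item[(i)] $\rho=1$, and $X$ is a Brownian motion with negative drift.
\item[(ii)] $0<\rho<1$. The process does not creep upwards, and so has no Gaussian component. It has jumps of both signs, $\Pi(x,\infty)$ is regularly varying at $0$ with index $-(1+\rho)$, and $\Pi(-\infty,-x)=o(\Pi(x,\infty))$ as $x\downarrow0$. In particular the Blumenthal--Getoor index is $1+\rho$.
\item[(iii)] $\rho=0$, and $X$ creeps neither upwards nor downwards.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c.rigid}
Let $X$ satisfy {\rm[A1--A2]} and at least one of the following conditions:
\begin{itemize}
\item[(a)] $X$ has a Gaussian component;
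\item[(b)] $X$ is spectrally one-sided;
\item[(c)] $X$ has bounded variation and a non-zero drift;
\item[(d)] $X$ has completely monotone jumps, and $\psi(z)<\infty$ for some $z>2\theta$.
\end{itemize}
Then $X$ is balanced if and only if it is a Brownian motion with negative drift.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{t.rigid}]
Since $V-U$ is a non-negative measure, \eqref{small} gives
\[
0\le V(x)-U(x)\le e\left(\frac1{\kappa(0,1/x)}-\frac1{\kappa(\lambda,1/x)}\right)=o(V(x)),\qquad x\downarrow0 .
\]
By \eqref{balance}, \eqref{small} and Prop.~\ref{p.mu}, we therefore have
\begin{equation}\label{index}
\frac{x\,u(x)}{U(x)}\sim\frac{c\,x}{\hat V(x)}\longrightarrow c\,\hat d=\rho,\qquad x\downarrow0 .
\end{equation}
Integrating $u/U$ from $x$ to $tx$ yields $U(tx)/U(x)\to t^\rho$. So $U$, $V$ and, by \eqref{pi}, $\pi[0,\cdot]$ are regularly varying at $0$ with index $\rho$. If $\rho<1$, it follows that $d=\lim x/V(x)=0$. Together with $\rho=c\hat d$, this settles the case $\rho=0$.

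Suppose that $\rho=1$. By the compensation formula,
\[
1-\rho=\int\muR(\dd y)\,\EE_y\int_0^T\Pi(-\infty,-X(t))\,\dd t .
\]
As $\muR$ charges every interval $(0,\delta)$ and paths are right-continuous, the right-hand side is positive if there are negative jumps. So there are none. Lemma \ref{l.root} now gives
\[
0=\psi\s(\theta)-\psi\s(-\theta)=2\int_0^\infty(\sinh\theta x-\theta x)\,\Pi\s(\dd x),
\]
and there are no positive jumps either.

Finally let $0<\rho<1$. Then $X$ has negative jumps, $\hat d>0$ and $d=0$. We have $\kappa(0,z)=z\int_0^\infty e^{-zx}\Pi_H(x,\infty)\,\dd x$. Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT} give
\[
\Pi_H(x,\infty)\sim\frac{1}{\Gamma(1+\rho)\Gamma(1-\rho)V(x)}\longrightarrow\infty,\qquad x\downarrow0 .
\]
In the first integral in \eqref{vigon}, the contribution of $y>\delta$ stays bounded as $x\downarrow0$, for every $\delta>0$. Since $\hat v_0(0+)=1/\hat d$, we get
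\[
\Pi_H(x,\infty)\sim\frac1{\hat d}\int_x^\infty\Pi\s(y,\infty)\,\dd y .
\]
By the monotone density theorem, $\Pi\s(x,\infty)$ is asymptotic to a positive multiple of $1/(xV(x))$. The second identity in \eqref{vigon} gives
\[
V(x)\,\Pi\s(-\infty,-2x)\le\Pi_{\hat H}(x,\infty)=o(1/x).
\]
This proves (ii) for $\Pi\s$, and hence for $\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c.rigid}]
For Brownian motion both laws in \eqref{mu} are $\theta^2xe^{-\theta x}\dd x$. Conversely, let $X$ be balanced. If it has a Gaussian component, or no positive jumps, or bounded variation and a positive drift, then it creeps upwards and we are in case (i). If it has no negative jumps, then $\rho=1$. If it has bounded variation and a negative drift, then (iii) is excluded by downward creeping and (ii) by bounded variation.

It remains to treat (d). By (S2), \eqref{pi} and Lemma \ref{l.root}, we have $u(x)=\int_{[\theta,\infty)}e^{-sx}n(\dd s)$ for a measure $n$ with an atom at $\theta$. For $0<z<\theta$,
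\[
U(0)+\int\frac{n(\dd s)}{s-z}=\frac1{\kappa(\lambda,-z)}=\frac{\hat\kappa(\lambda,z)}{\lambda-\psi\s(z)} .
\]
The right-hand side is meromorphic near $\theta$ and real on the real axis. By (S1), $n$ has no mass in some interval $(\theta,\theta+\varepsilon)$. Put $w(x):=e^{\theta x}u(x)/n(\{\theta\})$ and $c':=c/n(\{\theta\})$. By \eqref{balance},
\[
f:=c'V-\hat V=(w-1)\hat V ,
\]
so $f$ is non-negative and decays exponentially. With $F(z):=c'z/\kappa(0,z)$ and $\hat F(z):=z/\hat\kappa(0,z)$, we obtain
\begin{equation}\label{Ff}
F(z)=\hat F(z)+z^2\tilde f(z)
\end{equation}
for $z>0$.

Now $1/\hat F(z)=\hat d+\int_0^\infty e^{-zx}\Pi_{\hat H}(x,\infty)\,\dd x$, and similarly for $c'/F$. By \eqref{vigon} and $\psi\s(\pm\theta)<\infty$, these integrals converge for $z\ge-\theta$. Thus $F$ and $\hat F$ are positive, continuous and non-decreasing on $[-\theta,\infty)$, and analytic on $(-\theta,\infty)$. By (S3) and monotone convergence, \eqref{Ff} holds on $[-\theta,\infty)$. By analytic continuation of \eqref{WH}, $\psi\s(z)=c'z^2/(F(-z)\hat F(z))$ on $[-\theta,\theta]$. So Lemma \ref{l.root} says that $F/\hat F$ takes the same value at $\theta$ and at $-\theta$, that is,
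\[
\tilde f(-\theta)/\hat F(-\theta)=\tilde f(\theta)/\hat F(\theta).
\]
The left-hand side is strictly larger unless $f=0$. Hence $w=1$ and $c'V=\hat V$. As $V(0)\hat V(0)=0$, we get $U(0)=V(0)=0$. Then $U$ is regularly varying at $0$ with index $1$, and we are in case (i).
\end{proof}

\subsection{Existence}
We now show that cases (ii) and (iii) occur. The descending ladder height process can be prescribed within a large class, provided that $\theta$ is small.

\begin{theorem}\label{t.exist}
For all $B\ge1$ and $\beta\in(0,1)$ there is $\theta_0\in(0,1)$ with the following property. Let $0<\theta\le\theta_0$, and let $g:[1,\infty)\to[0,B]$ be measurable with $0<\int_1^\infty s^\beta g(s)\,\dd s\le B$. Then there is a balanced L\'evy process with completely monotone jumps that satisfies {\rm[A1--A2]} with this $\theta$ and for which, with a suitable normalization of local time,
\begin{equation}\label{Vhat}
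\hat V(x)=x+\int_1^\infty(1-e^{-sx})\,g(s)\,\dd s .
\end{equation}
Its creeping probability is
\begin{equation}\label{rho}
\rho=\left(1-\theta\int_1^\infty\frac{s\,g(s)}{s-\theta}\,\dd s\right)\Big/\left(1+\int_1^\infty s\,g(s)\,\dd s\right)\in[0,1).
\end{equation}
\end{theorem}

\begin{corollary}\label{c.exist}
For every $\rho\in[0,1)$ there is a balanced, non-Brownian input that satisfies {\rm[A1--A2]} and has creeping probability $\rho$.
\end{corollary}

The corollary is derived in Examples \ref{e.index} and \ref{e.bv}. The plan for the theorem is as follows. We look for $u$ of the form $e^{-\theta x}(1+\tilde\omega(x))$ with $\omega\ge0$. Together with $\hat V$, a trial $U$ determines $V$ (Lemmas \ref{l.ell}--\ref{l.G}). The balance equation then becomes a delay equation for $\omega$, whose coefficient depends on $\omega$ itself. We solve it by a fixed point argument (Lemma \ref{l.fix}), adjusting $\omega(0)$ so that the condition of Lemma \ref{l.root} is met (Lemma \ref{l.bdry}).

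Until the final proof there is no process, and $\lambda$, $U$, $V$, $\hat V$ denote the objects defined below. The constants $C$ and those implied by $O(\cdot)$ depend only on $B$ and $\beta$. We take $\theta\le\frac12$, and as small as needed in terms of $B$ and $\beta$.

\vb

{\it The prescribed factor.} Extend $g$ by zero, put $a:=\int g\le B$, define $\hat V$ by \eqref{Vhat}, and let
\[
\hat F(z):=1+\int_1^\infty\frac{sz}{s+z}\,g(s)\,\dd s,\qquad k(z):=\frac{z}{\hat F(z)} .
\]
The function $\hat F$ is increasing on $(-1,\infty)$, and $\hat F(\pm\theta)=1\pm a\theta+O(\theta^2)>0$. The Stieltjes function $1/k$ is the transform of $\hat V(\dd x)$. So $k$ is a complete Bernstein function with $k(0)=0$, say
\[
k(z)=\hat d\,z+\int_{(0,\infty)}\frac{z}{z+t}\,m(\dd t).
\]
From $t/(t+s)\le(t/s)^\beta$ we get $1/k(s)\le 1/s+Bs^{-\beta}$. Together with concavity, this yields
\begin{equation}\label{kb}
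k(\theta)\le\theta,\qquad 0\le k'(s)\le\frac{k(s)}s,\qquad \frac{\theta}{k(s)}\le(B+1)\Big(\frac\theta s\Big)^{\beta}\qquad(s\ge\theta).
\end{equation}

\vb

{\it Trial measures.} Let $\mathscr C$ be the set of pairs $(\omega,J)\in C[0,\infty)\times\mathbb R$ with
\[
0\le\omega\le B+1,\qquad\omega(0)\le1,\qquad {\rm Lip}(\omega)\le\frac{B+1}\theta,\qquad\int_0^\infty\frac{\omega(s)}{s+\theta}\,\dd s\le J\le\theta^{-1/2}.
\]
This set is non-empty and convex. By the Arzel\`a--Ascoli theorem and Fatou's lemma, it is compact when $C[0,\infty)$ carries the topology of locally uniform convergence. For $(\omega,J)\in\mathscr C$ put
\[
b:=J-\int_0^\infty\frac{\omega(s)}{s+\theta}\,\dd s,\qquad w:=1+\tilde\omega,\qquad U(\dd x):=b\,\delta_0(\dd x)+e^{-\theta x}w(x)\,\dd x .
\]
With $\nu(\dd s):=\delta_\theta(\dd s)+\omega(s-\theta){\bf 1}_{\{s>\theta\}}\dd s$, the transform of $U$ is
\[
\tilde U(z)=b+\int\frac{\nu(\dd s)}{s+z},\qquad\tilde U(0)=\frac1\theta+J .
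\]
Define $\lambda$, $D$ and $R$ by
\[
\frac1\lambda:=\int\frac{\nu(\dd s)}{s\,k(s)},\qquad
D(z):=1-\lambda\int\frac{\nu(\dd s)}{k(s)(s+z)}=\lambda z\int\frac{\nu(\dd s)}{s\,k(s)(s+z)},\qquad R:=\frac{\tilde U(0)}{D'(0)} .
\]
The integrals converge by \eqref{kb}. The atom of $\nu$ shows that $p:=\lambda/(\theta k(\theta))\le1$, and thus $\lambda\le\theta^2$. The function $D$ is a complete Bernstein function that increases from $0$ to $1$ on $(0,\infty)$. Hence
\[
\ell(z):=\lambda\tilde U(0)+\hat d\,z+\int\frac{z}{z+t}\,D(t)\,m(\dd t)
\]
is a complete Bernstein function too. In the end $D/\tilde U$, $k$, $1/\tilde U$ and $\ell$ will play the roles of $\kappa(0,\cdot)$, $\hat\kappa(0,\cdot)$, $\kappa(\lambda,\cdot)$ and $\hat\kappa(\lambda,\cdot)$.

\begin{lemma}\label{l.ell}
For non-real $z$, and for $0<z<\theta$,
\begin{equation}\label{ell}
\ell(z)=k(z)D(-z)+\lambda\tilde U(-z).
\end{equation}
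Moreover, $k(s)\le\ell(s)\le k(s)+(1+\sqrt\theta)\,k(\theta)$ for $s>0$.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{ell} equals
\begin{equation}\label{ell2}
k(z)+\lambda b+\lambda\int\frac{k(s)-k(z)}{s-z}\,\frac{\nu(\dd s)}{k(s)} .
\end{equation}
Insert
\[
\frac{k(s)-k(z)}{s-z}=\frac{k(s)}s-\int\frac{z\,m(\dd t)}{(z+t)(s+t)} .
\]
This turns \eqref{ell2} into $k(z)+\lambda\tilde U(0)-\int\frac z{z+t}(1-D(t))\,m(\dd t)=\ell(z)$, for all $z\notin(-\infty,0]$. The lower bound follows from \eqref{ell2}, as $k$ is increasing. The upper bound follows from $D\le1$ and $\lambda\tilde U(0)\le k(\theta)(1+\theta J)$.
\end{proof}

\begin{lemma}\label{l.K}
We have $1\le R\le2$. For $s>\theta$ the boundary values $D(-s+\ii0)$ are taken continuously and have a positive real part. The function
\[
K(s):=\frac{\ell(s)}{R\,s\,k(s)\,|D(-s+\ii0)|^2}\quad(s>\theta),\qquad K(s):=0\quad(s\le\theta),
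\]
satisfies
\begin{equation}\label{Kb}
0\le K(s)\le\frac1{3\theta},\qquad |R\,s\,K(s)-1|\le C\Big(\frac\theta s\Big)^{\beta/2}\qquad(s>\theta).
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge1$ let $h(t):=\theta\,\omega(\theta t-\theta)/k(\theta t)$. By \eqref{kb} and the definition of $\mathscr C$, we have $|h(t)|+|h'(t)|\le Ct^{-\beta}$ almost everywhere. Also
\[
D(\theta z)=1-\frac p{1+z}-\frac\lambda\theta\,I(z),\qquad I(z):=\int_1^\infty\frac{h(t)}{t+z}\,\dd t .
\]
Since $D(0)=0$ and $\lambda/\theta\le\theta$, we get $1-p=O(\theta)$. From $D'(0)=\lambda\int\nu(\dd s)/(s^2k(s))$ we see that $p\le\theta D'(0)\le1$. Hence $1\le R\le(1+\sqrt\theta)/p\le2$.

As $h$ is Lipschitz, the Plemelj formula applies. For $y>1$ and $\delta:=\min(y-1,1)$, it gives the continuous boundary values
\begin{equation}\label{plemelj}
I(-y+\ii0)=\int_{|t-y|<\delta}\frac{h(t)-h(y)}{t-y}\,\dd t+\int_{t\ge1,\,|t-y|\ge\delta}\frac{h(t)}{t-y}\,\dd t-\ii\pi h(y).
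\end{equation}
This is $O(1+|\log(y-1)|)$ for $y\le2$. For $y\ge2$ it is $O(y^{-\beta}\log y)$, as one sees by splitting the second integral at $y/2$ and $2y$. In both cases it is $O((y-1)^{-\beta/2})$. Therefore
\[
D(-\theta y+\ii0)=\frac y{y-1}-\frac{1-p}{y-1}-\frac\lambda\theta\,I(-y+\ii0)=\frac y{y-1}\Big(1+O(\theta y^{-\beta/2})\Big),
\]
which has a positive real part. With $s=\theta y$ we obtain
\[
R\,s\,K(s)=\frac{\ell(s)}{k(s)}\Big(1-\frac1y\Big)^2\Big(1+O(\theta y^{-\beta/2})\Big).
\]
By Lemma \ref{l.ell} and \eqref{kb}, $\ell(s)/k(s)=1+O(y^{-\beta})$. This proves the second bound in \eqref{Kb}. We also have $\ell(s)/k(s)\le2+\sqrt\theta$ and $y^{-1}(1-y^{-1})^2\le4/27$. So $\theta K(s)\le\frac8{27}+O(\sqrt\theta)\le\frac13$.
\end{proof}

\begin{lemma}\label{l.G}
Let $G:=\tilde U/D$ and $\sigma(s):=K(s)\,\omega(s-\theta)$, with $\sigma=0$ on $[0,\theta]$. Then
\begin{equation}\label{G}
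G(z)=b+\frac Rz+R\int_\theta^\infty\frac{s\,\sigma(s)}{s+z}\,\dd s,\qquad\lim_{z\downarrow-\theta}G(z)=-\frac{k(\theta)}\lambda .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ell}, $\lambda G(z)=\ell(-z)/D(z)-k(-z)$. Since $D(z)\to-\infty$ as $z\downarrow-\theta$, the limit in \eqref{G} follows. For $s>\theta$ we have $\Im D(-s+\ii0)=\pi\lambda\,\omega(s-\theta)/k(s)$. So $G$ and $\tilde U$ have continuous boundary values there, and
\begin{equation}\label{ImG}
-\frac1\pi\Im G(-s+\ii0)=\frac{\ell(s)\,\omega(s-\theta)}{k(s)\,|D(-s+\ii0)|^2}=R\,s\,\sigma(s)\ge0 .
\end{equation}

In the upper half-plane $\arg\tilde U\in(-\pi,0)$ and $\arg D\in(0,\pi)$. Thus $\varphi:=\arg\tilde U-\arg D$ is a bounded harmonic branch of $\arg G$, with values in $(-2\pi,0)$. Its boundary value is $0$ on $(0,\infty)$ and $-\pi$ on $(-\theta,0)$. At almost every point of $(-\infty,-\theta)$ the boundary value of $\tilde U$ is non-zero. At such a point $\varphi>-3\pi/2$, because $\Re D>0$, and then \eqref{ImG} forces $\varphi\ge-\pi$. By Poisson's formula, $-\pi\le\varphi\le0$ in the whole half-plane.

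By (S1), $G$ is a Stieltjes function. Its constant term is $G(\infty)=b$. Its measure has the atom $R$ at $0$, no mass in $(0,\theta)$, and the density \eqref{ImG} on $(\theta,\infty)$. There is no atom at $\theta$, because the limit in \eqref{G} is finite.
\end{proof}

So $G$ is the transform of a measure $V$. We put $F(z):=zG(z)/R$. Then
\begin{equation}\label{VF}
\frac{V(x)}R=\frac bR+x+\int_\theta^\infty(1-e^{-sx})\,\sigma(s)\,\dd s,\qquad
F(z)=1+\frac{bz}R+\int_\theta^\infty\frac{sz}{s+z}\,\sigma(s)\,\dd s .
\end{equation}
The function $F$ is continuous and non-decreasing on $[-\theta,\infty)$, and by \eqref{G}
\begin{equation}\label{Fth}
F(-\theta)=\frac{\theta^2}{\lambda R\,\hat F(\theta)}>0 .
\end{equation}

\vb

{\it The fixed point map.} The failure of the condition of Lemma \ref{l.root} is measured by
\[
\Delta:=\frac{F(-\theta)}{\hat F(-\theta)}-\frac{F(\theta)}{\hat F(\theta)} .
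\]
Let $A$ be the point of $[0,1]$ closest to $\omega(0)+\Delta$. Let $\eta$ vanish on $(-\infty,0)$ and solve
\begin{equation}\label{dde}
\eta(0)=A,\qquad\eta'(s)=-a\,\eta(s)+(g*\eta)(s)+g(s)-K(s)\,\eta(s-\theta)\quad\mbox{for a.e. }s>0 .
\end{equation}
Since $g$ vanishes below $1$, this equation can be solved successively on intervals of length $\theta$. It has a unique solution that is locally Lipschitz on $[0,\infty)$. Finally put
\begin{equation}\label{Jp}
J':=R\,(A+a)+\int_\theta^\infty\Big(\frac1s-R\,K(s)\Big)\eta(s-\theta)\,\dd s .
\end{equation}

The positivity argument in the next proof is the classical `$1/e$' non-oscillation argument for delay equations; see e.g.\ \cite[Ch.~3]{GL}. It applies because $\theta K\le1/3<1/e$.

\begin{lemma}\label{l.fix}
The map $(\omega,J)\mapsto(\eta,J')$ sends $\mathscr C$ continuously into itself, and so has a fixed point.
\end{lemma}

\begin{proof}
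{\it Positivity.} Let $Y(s):=e^{(a+1/\theta)s}\eta(s)$, and take $\theta$ so small that $e^{1+B\theta}\le3$. Suppose that $Y$ is non-negative and non-decreasing on $(-\infty,n\theta]$; this is true for $n=0$. On $[n\theta,(n+1)\theta]$ we then have $g*\eta\ge0$, and \eqref{dde} and \eqref{Kb} give
\[
Y'(s)\ge\frac{Y(s)}\theta-K(s)\,e^{1+a\theta}\,Y(s-\theta)\ge\frac{Y(s)-Y(n\theta)}\theta .
\]
So $e^{-s/\theta}(Y(s)-Y(n\theta))$ is non-decreasing on this interval. It follows that $Y\ge Y(n\theta)$ there, and then that $Y'\ge0$. By induction, $\eta\ge0$.

{\it Bounds.} With $\bar g(s):=\int_s^\infty g$, the integrated form of \eqref{dde} is
\begin{equation}\label{int}
\eta(s)+\int_0^s\bar g(s-t)\,\eta(t)\,\dd t+\int_0^sK(t)\,\eta(t-\theta)\,\dd t=A+\int_0^sg(t)\,\dd t .
\end{equation}
All terms are non-negative. Hence $\eta\le A+a\le B+1$ and $\int_0^\infty K(t)\eta(t-\theta)\,\dd t\le A+a$. By \eqref{dde},
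\[
|\eta'|\le B(B+1)+B+\frac{B+1}{3\theta}\le\frac{B+1}\theta .
\]
By \eqref{Kb}, the integrand in \eqref{Jp} is bounded in modulus by $Cs^{-1}(\theta/s)^{\beta/2}$. So $J'\le C\le\theta^{-1/2}$. Finally,
\begin{equation}\label{bnew}
J'-\int_0^\infty\frac{\eta(s)}{s+\theta}\,\dd s=R\left(A+a-\int_0^\infty K(s)\,\eta(s-\theta)\,\dd s\right)\ge0 .
\end{equation}
Thus $(\eta,J')\in\mathscr C$.

{\it Continuity.} Let $(\omega_j,J_j)\to(\omega,J)$ in $\mathscr C$. By \eqref{kb} and dominated convergence, the corresponding values of $\lambda$, $D'(0)$ and $D(t)$, $t>0$, converge. So do $\tilde U(0)=1/\theta+J$ and $\tilde U(\theta)=\tilde U(0)-\theta\int\nu(\dd s)/(s(s+\theta))$. Hence $R$, $\ell(s)$, $F(\theta)$ and, by \eqref{Fth}, $F(-\theta)$ converge, and therefore $A_j\to A$. The uniform bounds on $h$ and $h'$ allow dominated convergence in \eqref{plemelj}. So $K_j\to K$ pointwise and boundedly.

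Every limit point of the equicontinuous sequence $(\eta_j)$ then satisfies \eqref{int}. By uniqueness, $\eta_j\to\eta$ locally uniformly. The bound on the integrand in \eqref{Jp} gives $J_j'\to J'$. The Schauder--Tychonoff theorem now provides a fixed point.
\end{proof}

\begin{lemma}\label{l.bdry}
At a fixed point, $w\hat V=V/R$ on $(0,\infty)$ and $\Delta=0$.
\end{lemma}

\begin{proof}
At a fixed point $\omega(0)=A$, and \eqref{dde} and \eqref{bnew} become
\begin{equation}\label{fp}
\omega'+a\,\omega-g*\omega-g=-\sigma,\qquad\frac bR+\int_\theta^\infty\sigma(s)\,\dd s=A+a .
\end{equation}
Since $x\tilde\omega(x)=A+\widetilde{\omega'}(x)$, we obtain from \eqref{fp} and \eqref{VF} that
\[
w(x)\hat V(x)=(1+\tilde\omega(x))\,(x+a-\tilde g(x))=x+a+A-\tilde\sigma(x)=V(x)/R .
\]
By the definition of $A$, there are three possibilities: $\Delta=0$; or $A=0$ and $\Delta<0$; or $A=1$ and $\Delta>0$. We exclude the last two.

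Suppose that $A=0$. Then \eqref{dde} shows that $\omega$ vanishes on $[0,1]$, and hence so does $\sigma$. But $\omega$ is not identically zero, because $a>0$. Thus
\[
f:=V/R-\hat V=\tilde\omega\,\hat V=\tilde g-\tilde\sigma
\]
is positive and bounded by a multiple of $e^{-x}$. The identity $F(z)=\hat F(z)+z^2\tilde f(z)$ holds for $z>0$, and by analyticity for $z>-1$. As $\tilde f(-\theta)>\tilde f(\theta)>0$ and $0<\hat F(-\theta)<\hat F(\theta)$, we get $\Delta>0$.

Suppose that $A=1$. By \eqref{VF} and \eqref{fp},
\[
F(\theta)-F(-\theta)=2\theta\left(\frac bR+\int_\theta^\infty\frac{s^2\,\sigma(s)}{s^2-\theta^2}\,\dd s\right)\ge2\theta(a+1).
\]
Since $0<F(-\theta)\le1$, it follows that $F(\theta)/F(-\theta)\ge1+2\theta(a+1)$. On the other hand, $\hat F(\theta)/\hat F(-\theta)=1+2\theta a+O(\theta^2)$. For small $\theta$ this gives $\Delta<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.exist}]
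Take a fixed point. The functions $1/G$ and $k$ are complete Bernstein functions that vanish at $0$. By (S2), they are the ascending and descending ladder height exponents of a L\'evy process $X\s$ with completely monotone jumps. Its renewal functions are $V$ and $\hat V$, and on the imaginary axis its exponent is
\begin{equation}\label{psis}
\psi\s(z)=-\frac{k(z)}{G(-z)}=\frac{z^2}{R\,F(-z)\,\hat F(z)} .
\end{equation}
The last expression is analytic at every point of $[-\theta,\theta)$. By (S3) it is the Laplace exponent of $X\s$ on that interval. It has a double zero at $0$. From $\Delta=0$ and \eqref{Fth} we get
\[
\psi\s(-\theta)=\frac{\theta^2}{R\,F(\theta)\,\hat F(-\theta)}=\frac{\theta^2}{R\,F(-\theta)\,\hat F(\theta)}=\lambda .
\]
Let $X$ be the L\'evy process with exponent $\psi(z):=\psi\s(z-\theta)-\lambda$, obtained by tilting $X\s$. It satisfies [A1] with the given $\theta$ and with $\psi(\theta)=-\lambda$, and its law under $\PP\s$ is that of $X\s$. On the negative half-line the jump density of $X\s$ is a mixture of the functions $e^{-s|x|}$ with $s>\theta$, because $\psi\s(-\theta)<\infty$. So $X$ has completely monotone jumps as well.

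We check [A2]. For $\xi>0$ we have $\arg k(\ii\xi)\in(0,\pi/2)$, since $a>0$, and $\arg G(-\ii\xi)\in[0,\pi/2]$. Hence $\Re\psi\s(\ii\xi)<0$. As $\xi\to\infty$ we have $1/k(\ii\xi)\to0$ and $G(-\ii\xi)\to b$, so that $\psi\s(\ii\xi)$ is unbounded. Thus $X\s$ is neither lattice nor compound Poisson, and both properties are preserved by tilting.

Next we identify $U$. By \eqref{psis} and \eqref{ell}, $\lambda-\psi\s(z)=\ell(z)/\tilde U(-z)$ on the imaginary axis. Since $\ell(0)=\lambda\tilde U(0)$, this means that
\[
\frac\lambda{\lambda-\psi\s(\ii\xi)}=\frac{\tilde U(-\ii\xi)}{\tilde U(0)}\cdot\frac{\ell(0)}{\ell(\ii\xi)} .
\]
Both $1/\tilde U$ and $\ell$ are Bernstein functions that are positive at $0$. For such a function $f$, the ratio $f(0)/f$ is the transform of a subordinator at an exponential time. This law is infinitely divisible, and it has no drift because $z^{-1}\log f(z)\to0$. By the uniqueness of the Wiener--Hopf factorization, $U$ is proportional to the measure $V_\lambda$ of $X\s$. By Lemma \ref{l.bdry} and $\hat V(0)=0$,
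\[
\hat V(x)\,U(\dd x)=R^{-1}e^{-\theta x}\,V(x)\,\dd x .
\]
So the two probability measures in \eqref{mu} are proportional, and $X$ is balanced.

Finally, $\lambda=\psi\s(-\theta)=\theta/(G(\theta)\hat F(-\theta))$ gives $c=\theta/(\lambda G(\theta))=\hat F(-\theta)$, while $\hat d=1/\hat F(\infty)$. Formula \eqref{rho} follows from $\rho=c\,\hat d$.
\end{proof}

\begin{remark}
By Lemma \ref{l.root} and Cor.~\ref{c.rigid}(d), the processes just constructed have $\psi(2\theta)=0$ and $\psi(z)=\infty$ for all $z>2\theta$. The proof gives no closed form for them. We do not claim that $\theta$ and $g$ determine the process, or that every balanced input arises in this way.\hfill$\diamondsuit$
\end{remark}

\section{Examples}\label{s.ex}

The first two examples prove Cor.~\ref{c.exist}. The others illustrate Thm.~\ref{t.rigid} and its assumptions.

\begin{example}\label{e.index}
{\it Balanced input with a given index in $(1,2)$.} Fix $\rho_0\in(0,1)$. Take $B=2/\rho_0$, $\beta=1/2$ and $\theta\le\theta_0$. Let $g_0$ be any probability density on $[1,2]$ bounded by $2$. Then Thm.~\ref{t.exist} applies to $g=ag_0$ for all $0<a\le1/\rho_0$. The right-hand side of \eqref{rho} is continuous in $a$, tends to $1$ as $a\downarrow0$, and is below $\rho_0$ at $a=1/\rho_0$. So some $a$ gives $\rho=\rho_0$.

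By Thm.~\ref{t.rigid}, the resulting input is a pure-jump process with Blumenthal--Getoor index $1+\rho_0$. Different densities $g_0$ give non-proportional functions $\hat V$, and $\theta$ is fixed. The inputs are therefore different, even after rescaling time and space.\hfill$\diamondsuit$
\end{example}

\begin{example}\label{e.bv}
{\it Balanced input of bounded variation.} Take $g(s)=s^{-3/2}$, $\beta=1/4$ and $B=4$. Then $\rho=0$ by \eqref{rho}, and $\hat V(x)\asymp\sqrt x$ near $0$. By \eqref{index}, $(\log U)'$ is integrable at $0$, so that $U(0)>0$. Hence the origin is irregular for $(0,\infty)$, which forces bounded variation \cite[Thm.~47.1]{Sa}. The drift is zero by Cor.~\ref{c.rigid}, and the jump measure is infinite by [A2]. So the non-zero drift in Cor.~\ref{c.rigid}(c) cannot be dropped.\hfill$\diamondsuit$
\end{example}

\begin{example}
{\it Input with a Gaussian component.} Here $d,\hat d>0$, the measure $U$ has a continuous density with $u(0+)=1/d$, and $V(x)\sim x/d$, $\hat V(x)\sim x/\hat d$. Whether or not $X$ is balanced, Prop.~\ref{p.mu} gives
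\[
\lim_{x\downarrow0}\frac{\dd\muL}{\dd\muR}(x)=\frac1\rho .
\]
As soon as there are negative jumps, a nearly empty system is thus more likely at the left end of a long busy interval than at the right end.\hfill$\diamondsuit$
\end{example}

\begin{example}
{\it Symmetric tilted input.} Suppose that $X$ is symmetric under $\PP\s$, as Brownian motion is. Then $\psi(2\theta)=0$, and we may take $V=\hat V$. Under [A2] we have $V(0)=0$, and \eqref{balance} requires $u(x)=ce^{-\theta x}$. By Thm.~\ref{t.rigid} this happens only for Brownian motion.

Without [A2] the situation is different. Let $X$ be compound Poisson with jump density $e^{-\theta x-\gamma|x|}$, where $\gamma>\theta$. Then $\psi\s(z)$ is proportional to $z^2/(\gamma^2-z^2)$, and
\[
\EE\s e^{-z\overline X(e_\lambda)}=\frac{\theta(\gamma+z)}{\gamma(\theta+z)} .
\]
So $U$ has an atom at $0$ and a density proportional to $e^{-\theta x}$ on $(0,\infty)$. The atom is removed by conditioning on $T>0$, and on $(0,\infty)$ the measures $\hat V(x)U(\dd x)$ and $e^{-\theta x}V(x)\,\dd x$ are proportional. This is why compound Poisson input was excluded.\hfill$\diamondsuit$
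\end{example}

\end{document}
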